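# Consensus Structures From Subproblems Of Bounded Size Under Squared Euclidean Distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** A *consensus* of several sequences of 3D points, or *structural fragments*, minimizes the sum of its squared distances to them under rigid motions. We ask whether a consensus can be assembled from small subproblems. Starting from the input, we may compute an exact weighted consensus of any $r$ or fewer available fragments, make it available, repeat indefinitely, and take limits. We show that no fixed $r$ suffices. For every $r\ge2$ there are $r+1$ fragments, of length at most $3r+4$, for which everything so obtained costs at least $1+r^{-C}$ times the optimum, where $C$ is an absolute constant. On the other hand, one random subproblem gives expected ratio $1+O(r^{-1/2})$. The subproblem size needed to guarantee ratio $1+\epsilon$ for all fragment lengths is therefore $(1/\epsilon)^{\Theta(1)}$. The case $r=2$ gives three fragments whose closed geodesic convex hull contains no consensus. For fragments in the plane, under planar rigid motions, we show that this hull always contains one.

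**Keywords:** Consensus structure; Procrustes mean; geodesic convex hull; approximation ratio; lower bound.

---

## 1. Introduction

This paper is about merging several measurements of a structure into one. Two sequences of 3D points are easy to merge, since their optimal superposition has a closed form [1] and it only remains to average. Given many sequences, one is tempted to merge a few at a time, and then to merge the results. A poor order of merging may give a poor answer. We ask whether a good order exists at all, when weights may be chosen freely and every intermediate result may be reused.

The question arises from the approximation scheme of Li, Ng and Zhang [2]. Using an identity from [3], they showed that the average of some $r$ suitably rotated inputs costs at most $1+1/r$ times the optimum. The suitable rotations come from the optimal superposition of the *whole* input, so their algorithm searches for them on a grid. It would be more natural to superimpose the $r$ fragments optimally on one another, and to recurse if necessary. Let $\rho(r)$ be the worst-case ratio of the best such procedure, with no limit on time. We prove that

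$$1+r^{-C_1}\ \le\ \rho(r)\ \le\ 1+C_2\,r^{-1/2}\qquad(r\ge2) \tag{1}$$

for absolute constants $C_1,C_2$. The lower bound is the main result. It uses fragments of length $O(r)$, and it concerns this class of procedures rather than computational complexity. We also prove that the planar analogue of $\rho(2)$ equals $1$.

A consensus is also called a Procrustes mean [4], or a Fréchet mean in Kendall's size-and-shape space [5]. The closest earlier results that we know are positive. A mean lies in the closed convex hull of the data in spaces of global nonpositive curvature, where repeated pairwise averaging of random samples converges to it (Sturm [6]). It also lies in that hull when the data are in a sufficiently small ball of a Riemannian manifold (Afsari [7]). Under lower curvature bounds, sample means converge quickly if geodesics from the mean can be suitably extended [8]. None of these hypotheses holds for general fragments. We know of no earlier example of a Procrustes mean outside the closed convex hull, which is the case $r=2$ of our lower bound. Our two positive results need no assumption on the spread of the input.

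## 2. Preliminaries

We follow the terminology of [2]. A *fragment* is a real $3\times\ell$ matrix whose columns are its points. We write $u\cdot v$ and $\|u\|$ for the Frobenius inner product and norm. Translations are removed by centering [1], which leaves the distance

$$MS(u,v)=\min_{R\in SO(3)}\|Ru-v\|^2 .$$

Its square root $RMS$ satisfies the triangle inequality, because rotations are isometries. An orthonormal change of basis on the right identifies centered fragments of length $\ell+1$ with arbitrary $3\times\ell$ matrices. We may therefore ignore centering at the price of one point.

*Weights* are positive numbers $\lambda_j$ with sum $1$. A *weighted consensus* of the *operands* $u_1,\dots,u_m$ is a minimizer $g$ of $\sum_j\lambda_jMS(u_j,g)$. For $v=\sum_j\lambda_jR_ju_j$ we have

$$\sum_j\lambda_j\|R_ju_j-g\|^2=\sum_j\lambda_j\|u_j\|^2-\|v\|^2+\|g-v\|^2. \tag{2}$$

Hence the weighted consensuses are exactly the sums $v$ of greatest norm. We call $\|v\|^2$ the *energy* of the rotations $R_1,\dots,R_m$.

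For inputs $f_1,\dots,f_n$, let $D(g)=\sum_aMS(f_a,g)$ and $D_{opt}=\min D$. Let $\mathcal C_r$ be the smallest closed set that contains the inputs and every weighted consensus of at most $r$ of its own members. All ways of breaking ties are included. The set $\mathcal C_r$ is compact and invariant under rotations.

| CONSENSUS FROM SUBPROBLEMS OF SIZE $r$ | |
|---|---|
| **Input:** | fragments $f_1,\dots,f_n$ of a common length. |
| **Output:** | a fragment $g\in\mathcal C_r$ of least cost $D(g)$. |

We define $\rho(r)$ as the supremum of $\min_{\mathcal C_r}D/D_{opt}$ over all $n$, all $\ell$, and all inputs with $D_{opt}>0$. The weighted consensuses of two fragments trace out the shortest paths between them, so $\mathcal C_2$ is the closed geodesic convex hull of the input.

For complex vectors, $\langle\xi,\xi'\rangle=\sum_t\xi_t\overline{\xi'_t}$. An inequality such as $\langle\xi,\xi'\rangle\ge0$ includes the assertion that the product is real. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

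## 3. Bounds for Consensus from Subproblems

For the lower bound we build an input with two sides. Turning one side upside down pays only when the fragments are turned by specific small angles about the vertical axis. At these angles the torques between the $r+1$ inputs balance. With only $r$ operands, the torques cannot balance in any arrangement that would profit from the reversal. Sections 3.1 to 3.6 carry this out, and Sections 3.7 and 3.8 give the positive results.

### 3.1. Split Fragments

For a complex vector $\xi$ and a real vector $z$, the *split fragment* $(\xi,z)$ consists of the horizontal points $(\operatorname{Re}\xi_t,\operatorname{Im}\xi_t,0)$ followed by the vertical points $(0,0,z_t)$.

The *normal* of a rotation $R$ is $Re_3$. A rotation with normal $e_3$ is *upright*, and acts as $(\xi,z)\mapsto(\zeta\xi,z)$ for a *phase* $\zeta$ with $|\zeta|=1$. A rotation with normal $-e_3$ is *reversing*, and acts as $(\xi,z)\mapsto(\zeta\bar\xi,-z)$. Every rotation is an upright rotation followed by a *tilt* $P(t)$, the rotation by the angle $|t|\le\pi$ about a horizontal vector $t$.

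If $u,u'$ are split, then $uu'^T$ is block diagonal. Let $d=\|P(t)e_3-e_3\|=2\sin(|t|/2)$, and let $P^*$ be the half-turn about $t$, which is reversing. Rodrigues' formula gives

$$(P(t)u)\cdot u'=\left(1-\tfrac{d^2}4\right)u\cdot u'+\tfrac{d^2}4\,(P^*u)\cdot u'. \tag{3}$$

Reflection in the horizontal plane shows that $(P(t)u)\cdot(P(t')u')$ is an even function of $(t,t')$. Its gradient is therefore $O(\|u\|\|u'\|(|t|+|t'|))$. Let $E(t)=\|\sum_j\lambda_jP(t_j)u_j\|^2$, where the $u_j$ are split and $\|u_j\|^2\le M$. With $\|t\|_\lambda^2=\sum_j\lambda_j|t_j|^2$, the Cauchy–Schwarz inequality gives

$$|E(t)-E(s)|\le O(M)\,(\|t\|_\lambda+\|s\|_\lambda)\,\|t-s\|_\lambda . \tag{4}$$

The best upright value of $(Ru)\cdot u'$ exceeds the best reversing value by

$$\operatorname{gap}(u,u')=|\langle\xi,\xi'\rangle|-|\langle\xi,\bar\xi'\rangle|+2z\cdot z'.$$

Suppose that $\langle\xi,\xi'\rangle\ge1/8$ and $\operatorname{gap}(u,u')\ge\Gamma$, where $0<\Gamma\le1$. For any $R$, with phase $\zeta$ and tilt as above, Equation 3 gives

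$$u\cdot u'-(Ru)\cdot u'\ \ge\ \left(1-\tfrac{d^2}4\right)\frac{|\zeta-1|^2}{16}+\tfrac{d^2}4\,\Gamma\ \ge\ \Omega(\Gamma)\,\|R-I\|^2. \tag{5}$$

### 3.2. The Instance

Fix $r\ge2$ and put $n=r+1$. For a sufficiently large absolute constant $C_0$, let

$$\delta=1/100,\qquad \eta=n^{-C_0},\qquad\gamma=\eta^9 .$$

The two *sides* are $A=\{a<n: a\text{ odd}\}$ and $B=\{1,\dots,n\}\setminus A$. Thus $1\in A$ and $n\in B$, and $a,a+1$ are on opposite sides for $a\le n-2$.

**Angles.** Put $\theta_a=a\eta$ for $a\ne n-1$. Define $\theta_{n-1}=\theta_n+O(n^2\eta)$ by

$$\sin(\theta_{n-1}-\theta_n)=\sum_{a\le n-2}\sin(\theta_n-\theta_a).$$

Let $\omega_a=e^{i\theta_a}$. These phases are at distance at least $\eta/2$ from one another.

Let $H$ be the Hermitian matrix with $H_{aa}=1+\delta^2$, with $H_{a+1,a}=\overline{H_{a,a+1}}=1+i\kappa_a$ for $a\le n-2$, and with all other entries $1$. The *torques* are $\tau_{ab}=\operatorname{Im}(\omega_a\bar\omega_bH_{ab})$. We choose

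$$\kappa_a=-\frac{\sum_{b'\le a<b}\sin(\theta_b-\theta_{b'})}{\cos(\theta_{a+1}-\theta_a)}=O(n^4\eta).$$

Then $\sum_{b'\le a<b}\tau_{bb'}=0$ for $a\le n-2$. The same holds for $a=n-1$ by the choice of $\theta_{n-1}$. Since $\tau$ is antisymmetric, we obtain

$$\sum_b\tau_{ab}=0\ \text{ for all }a,\qquad\text{while}\qquad \tau_{ab}\ge\eta\ \text{ for }a\ge b+2. \tag{6}$$

**Horizontal parts.** We choose $\xi_a=(1,y_a)$ so that

$$\langle\xi_a,\xi_b\rangle=H_{ab}\ \text{ for all }a,b,\qquad\langle\xi_a,\bar\xi_b\rangle=H_{ab}+\eta\,\bar\omega_a\omega_b\ \text{ for }a\in A,\ b\in B. \tag{7}$$

To see that this is possible, require the real and imaginary parts of all the $y_b$, $b\in B$, to be mutually orthogonal with squared norm $\delta^2/2$. Equation 7 then prescribes the Gram matrix of these $2|B|$ vectors together with the $y_a$, $a\in A$. Its diagonal entries are $\delta^2/2$ or $\delta^2$, and its other entries are $O(n^4\eta)$, so it is positive definite. Cholesky factorization, with the real block first, realizes it in $\mathbb C^{n+|B|}$ with the first $2|B|$ vectors real. Note that the $y_a$ of any one side are orthogonal and have norm $\delta$.

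**Vertical parts.** For a *level* $L\ge1$, define a symmetric matrix by

$$Z_{ab}=\begin{cases}2L& a=b,\\ L& a\ne b\text{ on the same side},\\ \tfrac12\left(\eta+\gamma(1-n^2)\right)&\{a,b\}=\{1,n\},\\ \tfrac12(\eta+\gamma)&\text{otherwise.}\end{cases}$$

This matrix has positive entries and is positive definite. Let $z_1,\dots,z_n\in\mathbb R^n$ have Gram matrix $Z$.

The input is $f_a=(\xi_a,z_a)$, $1\le a\le n$, at level $L=\gamma^{-32}$. Counting the point for centering, its length is at most $3n+1$.

### 3.3. A Set Preserved by Upright Averaging

A *label* is a pair $(c,w)$, where $w\in\mathbb R^n$ is a probability vector and $c\in\mathbb C^n$ satisfies $|c_a|\le w_a$. It stands for the split fragment

$$\Big(\xi(c),\ \sum_aw_az_a\Big),\qquad\text{where }\ \xi(c)=\sum_ac_a\xi_a .$$

Let $x=\sum_ac_a$, which is the first coordinate of $\xi(c)$. Let $w(A)$ and $w(B)$ be the masses of the two sides, and let $\iota=\min(w(A),w(B))$. A label is *pure* if $\iota=0$ and $c=\zeta w$ for a phase $\zeta$.

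After a change of phase that makes $x\ge0$,

$$\|c-w\|_1^2\le\sum_{w_a>0}\frac{|c_a-w_a|^2}{w_a}\le2(1-|x|). \tag{8}$$

We need to keep labels with small $\iota$ nearly pure, however often we average. Complete the vectors $y_a/\delta$, $a\in A$, to an orthonormal basis, and let $q(y)$ be the imaginary part of the coordinate vector of $y$ in this basis. For $\xi=x(1,y)$ with $x\ne0$, put

$$\Phi_A(\xi)=|x|\,\Lambda(y),\qquad\Lambda(y)=\|q(y)\|^2(1+4\|y\|^2)-1 .$$

Define $\Phi_B$ in the same way from the other side. Let $\mathcal K$ be the set of labels with $x\neq0$ and

$$1+\Phi_A(\xi(c))\le w(B),\qquad1+\Phi_B(\xi(c))\le w(A). \tag{9}$$

The set $\mathcal K$ is invariant under phases and contains the labels of the inputs. Since $\Lambda\ge-1$, its members satisfy $1-|x|\le\iota\le1/2$. Hence $\mathcal K$ is compact. By Equation 8, each member is within $O(\sqrt\iota)$, in $\|\cdot\|_1$, of a pure label on its heavier side.

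**Claim 1** *If upright rotations of operands from $\mathcal K$ have the greatest energy among upright rotations, then the weighted sum has its label in $\mathcal K$.*

PROOF. We first show that $\Phi_A$ is convex along any affine path $\xi(t)=x(t)(1,y(t))$ on which $x\ne0$, $\operatorname{Im}\langle\xi',\xi\rangle=0$ and $s:=\|y\|\le1/25$. Here primes denote derivatives.

Put $\psi=\operatorname{Im}(x'/x)$. As $x$ and $xy$ are affine, $|x|''=|x|\psi^2$ and $y''=-2(x'/x)y'$. Thus

$$\Phi_A''/|x|=\psi^2\Lambda+d^2\Lambda[y',y']-2\psi\,d\Lambda[iy'].$$

Let $F=\|q(y')\|$ and $G=\|q(y)\|\,\|y'\|$. The condition $\operatorname{Im}\langle\xi',\xi\rangle=0$ reads $\psi(1+s^2)=-\operatorname{Im}\langle y',y\rangle$, so $|\psi|\le sF+G$. Direct differentiation gives

$$d^2\Lambda[y',y']\ge2F^2-32sFG+8G^2,\qquad|d\Lambda[iy']|\le3G .$$

Consequently $\Phi_A''/|x|\ge(2-s^2)F^2-40sFG+G^2\ge0$.

Now let $\xi^j$ be the rotated horizontal parts, and let $v=\sum_j\lambda_j\xi^j$. Maximality implies $\langle\xi^j,v\rangle\ge0$, since otherwise aligning $\xi^j$ with $v$ would lengthen the sum. It also implies $\|v\|\ge1/2$, since we could have made all first coordinates positive.

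On the segment from $v$ to $\xi^j$ the squared norm is therefore at least $1/8$. The coordinates after the first have norm at most $\delta$, so $|x|\ge1/4$ and $\|y\|\le4\delta=1/25$ there. Convexity yields

$$\Phi_A(\xi^j)\ge\Phi_A(v)+d\Phi_A(v)[\xi^j-v].$$

Averaging gives $\Phi_A(v)\le\sum_j\lambda_j\Phi_A(\xi^j)$, and likewise for $\Phi_B$. The right sides in Equation 9 are linear in $w$, so the claim follows. ∎

### 3.4. Reversal Does Not Pay for $r$ Pure Operands

Take operands with pure labels $(w^j,w^j)$, at any level. Let $\alpha,\beta>0$ be the total weights of those on side $A$ and on side $B$. Let $E(\zeta)$ be the energy of the upright rotations with phases $\zeta_j$, and let $U=\max E$. Let $E^\flat(\zeta)$ be the energy when the operands on side $B$ receive the reversing rotations with these phases instead.

Draw a pair $(j,a)$ on side $A$ with probability $\lambda_jw^j_a/\alpha$, and put $X=\zeta_j\bar\omega_a$. Independently define $Y$ in the same way on side $B$. Let $p_1$ and $p_n$ be the probabilities that the two input indices drawn are $1$ and $n$, respectively. Let $\Pi=\mathbb E(1-\operatorname{Re}X\bar Y)\ge0$.

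Within a side $H$ is real, so reversal changes only the terms of the energy that join the two sides. By Equation 7 and the definition of $Z$,

$$E^\flat(\zeta)=E(\zeta)-2\alpha\beta\left(\eta\Pi+\gamma(1-n^2p_1p_n)\right). \tag{10}$$

**Claim 2** *With at most $r$ pure operands, $E^\flat(\zeta)\le U-\gamma\alpha\beta$ for all $\zeta$.*

PROOF. This follows at once from Equation 10 if $p_1p_n\le1/(2n^2)$ or $\Pi\ge n^2\eta^8$. Assume that neither holds.

Multiply all phases by a common phase so that $\mathbb EX>0$. Then $\mathbb EX$ and $\operatorname{Re}\mathbb EY$ are at least $1-\Pi$, so $\mathbb E|X-1|^2$ and $\mathbb E|Y-1|^2$ are at most $2n^2\eta^8$. Call operand $j$ *clean* if

$$\sum_aw^j_a|\zeta_j-\omega_a|^2\le\eta^4 .$$

By Markov's inequality, the other operands carry at most a fraction $\eta^2$ of the weight of each side.

For clean $j$, let $\omega_{a(j)}$ be the $\omega_a$ nearest to $\zeta_j$. Then $|\zeta_j-\omega_{a(j)}|\le\eta^2$. Every other $\omega_a$ is at distance at least $\eta/4$ from $\zeta_j$, so $w^j_{a(j)}\ge1-16\eta^2$. Hence

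$$\zeta_j\,\xi(w^j)=\omega_{a(j)}\xi_{a(j)}+O(\eta^2). \tag{11}$$

Since $p_1,p_n>1/(2n^2)$, the clean operands with $a(j)=1$ weigh at least $\alpha/(4n^2)$, and those with $a(j)=n$ weigh at least $\beta/(4n^2)$.

There are fewer than $n$ operands, so some index $a_0$ is not of the form $a(j)$. Necessarily $1<a_0<n$. Divide the clean operands into those with $a(j)<a_0$ and those with $a(j)>a_0$. The lighter group has weight $s\ge\alpha\beta/(4n^2)$, and the heavier group has weight at least $(1-\eta^2)/2$.

Let $v$ be the weighted sum of the rotated horizontal parts in the lighter group, and let $v'$ be the sum over all remaining operands. Indices from different groups differ by at least $2$. By Equation 6, all torques between the groups have the same sign and size at least $\eta$. Equation 11 thus gives $|\operatorname{Im}\langle v,v'\rangle|\ge s\eta/3$, while $|\langle v,v'\rangle|\le2s$. Turning the lighter group by the best common phase increases the energy by

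$$2\left(|\langle v,v'\rangle|-\operatorname{Re}\langle v,v'\rangle\right)\ \ge\ \frac{(\operatorname{Im}\langle v,v'\rangle)^2}{|\langle v,v'\rangle|}\ \ge\ \frac{s\eta^2}{18}\ \ge\ 3n^2\gamma\alpha\beta .$$

So $E(\zeta)\le U-3n^2\gamma\alpha\beta$. Equation 10 gives $E^\flat(\zeta)\le E(\zeta)+2n^2\gamma\alpha\beta$, which completes the proof. ∎

For two operands of equal weight, the claim says that

$$\operatorname{gap}(u,u')\ge\gamma/2\quad\text{if $u,u'$ are pure and on opposite sides.} \tag{12}$$

### 3.5. Excluding All Other Rotations

**Claim 3** *At level $L=\gamma^{-32}$, take at most $r$ operands from $\mathcal K$ with any weights. If rotations $R_j$ maximize the energy, then their normals $\nu_j$ are all equal.*

PROOF. Suppose that $T=\sum_{j,k}\lambda_j\lambda_k\|\nu_j-\nu_k\|^2>0$. We are free to apply a common rotation at any time.

We compare with the lower level $L_0=\gamma^{-3}$. From now on, $u_j$ is the operand with the given label $(c^j,w^j)$ at level $L_0$, so $\|u_j\|^2=O(L_0)$. Let $E$ be the energy at that level and $U$ its upright maximum. Put $N_{jk}=w^j(A)w^k(A)+w^j(B)w^k(B)$.

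Raising the level from $L_0$ to $L$ raises the coefficient of $\nu_j\cdot\nu_k$ in the energy by at least $(L-L_0)\lambda_j\lambda_kN_{jk}$, and changes nothing else. Optimality at level $L$ therefore implies

$$E(R)-U\ \ge\ \tfrac12(L-L_0)\sum_{j,k}\lambda_j\lambda_kN_{jk}\|\nu_j-\nu_k\|^2\ \ge\ 0 .$$

Some $k$ has $\sum_j\lambda_j\|\nu_j-\nu_k\|^2\le T$. Making $\nu_k=e_3$ and removing all tilts, we get $E(R)-U\le O(L_0T)$ from Equation 4. Hence

$$\sum_{j,k}\lambda_j\lambda_kN_{jk}\|\nu_j-\nu_k\|^2\le\gamma^{28}T. \tag{13}$$

We draw two consequences. First, $N_{jk}\ge\iota_j$, and $\sum_k\lambda_k\|\nu_j-\nu_k\|^2\ge T/2$ for every $j$. Thus

$$\sum_j\lambda_j\iota_j\le2\gamma^{28}. \tag{14}$$

Second, assign each operand to a side that carries at least half of its label. Let $\alpha,\beta$ be the weights of the two groups. Within a group $N_{jk}\ge1/4$. So if $\alpha>0$, one of the normals in group $A$, which we call $\nu_A$, satisfies

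$$\sum_{j\text{ in group }A}\lambda_j\|\nu_j-\nu_A\|^2\le4\gamma^{28}T/\alpha. \tag{15}$$

The same holds for $B$.

*Case 1: $\alpha,\beta\ge\gamma^6$.* Let $d=\|\nu_A-\nu_B\|$. By Equation 15, $T=O(d^2+\gamma^{22}T)$. So $T=O(d^2)$ and $d>0$.

Place $e_3$ at the midpoint of a shortest arc from $\nu_A$ to $\nu_B$, so that these normals have opposite tilts. Form $R'$ by replacing the tilt of each $R_j$ with that of $\nu_A$ or $\nu_B$, according to its group. As $\nu_A,\nu_B$ lie in the closed upper hemisphere, each tilt changes by at most a constant times the change in the normal. Equation 4 gives

$$E(R')\ge U-O(L_0)\cdot d\cdot\gamma^{11}d=U-O(\gamma^8d^2).$$

Under $R'$ each group is tilted as one split fragment. By Equation 3,

$$E(R')=\left(1-\tfrac{d^2}4\right)E_1+\tfrac{d^2}4E_2,$$

where $E_1\le U$ is an upright energy and $E_2$ is an energy with exactly group $B$ reversed. Hence $E_2\ge U-O(\gamma^8)$.

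Now replace each operand by a nearby pure one on its assigned side. By Equation 14, this changes $E_2$ and $U$ by $O(L_0\gamma^{14})$. We obtain a contradiction with Claim 2, since $\gamma\alpha\beta\ge\gamma^7/2$.

*Case 2: one group has weight below $\gamma^6$.* The argument is symmetric in the sides, so let $\alpha<\gamma^6$. Make $\nu_B=e_3$, and put

$$V=\sum_{j\text{ in group }A}\lambda_j\|\nu_j-e_3\|^2 .$$

Since $T\le2\sum_j\lambda_j\|\nu_j-e_3\|^2$, Equation 15 for $B$ gives $V\ge T/4>0$. Form $R'$ by removing the tilts in group $B$. By Equation 4,

$$E(R')\ge U-O(\gamma^{11})V. \tag{16}$$

Keep group $B$ as in $R'$, and give group $A$ the upright rotations of greatest energy. Let $u_j^\circ$ be these rotated operands, and let $g$ be the total sum, with label $(c,w)$. Only a weight below $\gamma^6$ has moved, so $U-O(\gamma^3)\le\|g\|^2\le U$.

We check that $g$ is nearly pure. By Equation 14, $w(A)=O(\gamma^6)$. By Equations 8 and 14, the upright rotations that make all first coordinates positive give a coefficient vector within $O(\gamma^{14})$ of $w$. Hence $\|\xi(c)\|^2\ge\|\xi(w)\|^2-O(\gamma^3)$. The $y_b$, $b\in B$, are orthogonal and $|c_b|\le w_b$, so

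$$\Big\|\sum_ac_ay_a\Big\|^2\le\Big\|\sum_aw_ay_a\Big\|^2+O(\gamma^6).$$

It follows that $1-|x|=O(\gamma^3)$. By Equation 8, $(c,w)$ is within $O(\gamma^{3/2})$ of a pure label on side $B$.

Let $j$ be in group $A$. By maximality, the horizontal parts of $u_j^\circ$ and $g$ have nonnegative product. This product is at least $|x|/2-\delta^2\ge1/8$. We also have $\operatorname{gap}(u_j^\circ,g)\ge\gamma/4$, for one of two reasons.

- If $w^j(B)\ge2\gamma^3$, the vertical parts have product at least $L_0w^j(B)w(B)\ge1$. The gap is then at least $1-\delta^2$.
- Otherwise the label of $u_j^\circ$ is within $O(\gamma^{3/2})$ of a pure label on side $A$. Dropping the entries of $Z$ within a side only lowers the gap. What remains is $O(1)$-Lipschitz in the labels, so Equation 12 gives a gap of at least $\gamma/2-O(\gamma^{3/2})$.

Write $R_ju_j=Q_ju_j^\circ$, where the rotation $Q_j$ has normal $\nu_j$. With sums over group $A$, put $W=\sum\lambda_j\|Q_j-I\|^2\ge V$. Equation 5 and the Cauchy–Schwarz inequality give

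$$E(R')=\Big\|g+\sum\lambda_j(Q_j-I)u_j^\circ\Big\|^2\le U-\Omega(\gamma)W+O(L_0\gamma^6)W\le U-\Omega(\gamma)V .$$

This contradicts Equation 16. ∎

### 3.6. A Lower Bound for Every $r$

Let $\mathcal K^*$ consist of all rotations of the fragments with labels in $\mathcal K$, at level $L=\gamma^{-32}$. This set is compact and contains the input. By Claims 3 and 1, it contains every weighted consensus of at most $r$ of its members. Hence $\mathcal C_r\subseteq\mathcal K^*$.

Let $U$ now be the greatest upright energy of all $n$ inputs with equal weights. If $g$ has its label in $\mathcal K$, then Claim 3 for the pair $f_a,g$ shows that $MS(f_a,g)$ is attained by an upright rotation. By Equation 2,

$$D(g)\ge\sum_a\|f_a\|^2-nU\qquad\text{for all }g\in\mathcal K^*. \tag{17}$$

We show that the phases $\omega_a$ attain $U$, using the dual certificate familiar from angular synchronization [9]. By Equation 6, the Hermitian matrix $M_{ab}=\omega_a\bar\omega_bH_{ab}$ has real row sums $d_a$. The matrix $\operatorname{diag}(d_a)-M$ annihilates the all-ones vector $\mathbf 1$, and is within $O(n^5\eta)$ of $nI-\mathbf 1\mathbf 1^T$ in operator norm. It is therefore positive semidefinite. So $\sum_{a,b}\zeta_a\bar\zeta_bM_{ab}\le\sum_ad_a$ for all phases $\zeta_a$, with equality at $\zeta=\mathbf 1$, as required.

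Apply Equation 10 to all $n$ inputs with the phases $\omega_a$. Here $\Pi=0$ and $\alpha p_1=\beta p_n=1/n$, so

$$E^\flat(\omega)=U+2\gamma(1-\alpha\beta)\ge U+\gamma .$$

By Equations 2 and 17, $D(g)\ge D_{opt}+n\gamma$ on $\mathcal K^*$. In particular $D(f_1)>0$, so the inputs are not all equivalent and $D_{opt}>0$. Also $D_{opt}\le D(0)\le3nL$. The ratio on $\mathcal C_r$ is thus at least $1+\gamma^{33}/3$. Since $\gamma=(r+1)^{-9C_0}$, we have the following.

**Theorem 1** *There is an absolute constant $C_1$ with this property. For every $r\ge2$ there are $r+1$ fragments in 3D, of length at most $3r+4$ and with $D_{opt}>0$, such that*

$$D(g)\ge(1+r^{-C_1})\,D_{opt}\qquad\text{for all }g\in\mathcal C_r .$$

*In particular, there are three fragments of ten points whose closed geodesic convex hull contains no consensus.*

The bound remains valid if we also allow the standard Procrustes step [4], which superimposes all inputs on an available fragment $g$ and averages them with equal weights. Indeed, let $g$ have its label in $\mathcal K$, with $x>0$. The superpositions are upright, with phases within $4\delta^2$ of $1$. For the average, the left sides of Equation 9 are at most $9\delta^2$, and the right sides are at least $1/3$. So the average stays in $\mathcal K^*$.

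### 3.7. An Upper Bound from One Random Subproblem

We now consider an arbitrary input. We use symmetrization and Gaussian comparison, as is standard for clustering in Hilbert spaces [10]. The additional point is to bound the error by the optimal cost, rather than by the size of the fragments.

Let $g$ be a consensus, and rotate the inputs so that $MS(f_a,g)=\|f_a-g\|^2$. Draw $X_1,\dots,X_{2r}$ independently and uniformly from the input. Put $\Delta_j=X_j-g$ and $s^2=\frac1r\sum_{j\le2r}\|\Delta_j\|^2$, so that $\mathbb Es^2=2D_{opt}/n$.

Let $\hat g$ be a consensus of $X_1,\dots,X_r$. It costs no more than $g$ on this sample, so $RMS(\hat g,g)\le2s$ by the triangle inequality. With $m_j(v)=MS(X_j,g+v)$ and independent standard normal variables $N_j$,

$$\frac{\mathbb ED(\hat g)-D_{opt}}n\le\frac1r\,\mathbb E\sup_{\|v\|\le2s}\sum_{j\le r}\big(m_{r+j}(v)-m_j(v)\big)\le\frac{\sqrt{2\pi}}r\,\mathbb E\sup_{\|v\|\le2s}\sum_{j\le r}N_jm_j(v). \tag{18}$$

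For the second inequality, exchange $X_j$ and $X_{r+j}$ at random, which preserves $s$. Then separate the two sums, and replace the random signs by the $N_j$ using Jensen's inequality.

Fix the $X_j$. Write $v=p+q$, where the rows of $p$ lie in the row space of $g$ and the rows of $q$ are orthogonal to it. Then $p$ ranges over a space of dimension at most $9$, and

$$\tilde m_j(p,q):=m_j(p+q)-\|q\|^2=\min_R\left(\|RX_j-g-p\|^2-2(R\Delta_j)\cdot q\right).$$

Replacing $m_j$ by $\tilde m_j$ changes the expected supremum by at most $4s^2\sqrt r$. On the set $\|p\|,\|q\|\le2s$, the triangle inequality for $RMS$ controls changes in $p$, and the last formula controls changes in $q$:

$$|\tilde m_j(p,q)-\tilde m_j(p',q')|\le2(\|\Delta_j\|+4s)\|p-p'\|+2\sqrt3\,\|\Delta_j(q-q')^T\| .$$

The Sudakov–Fernique inequality [11] states that if one centered Gaussian process has increment variances no larger than another's, then its expected supremum is no larger. We compare $\sum_jN_j\tilde m_j$ with

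$$5\sum_{j\le r}\left((\|\Delta_j\|+4s)\,G_j\cdot p+G_j'\cdot(\Delta_jq^T)\right),$$

where the $G_j$ and $G_j'$ are independent standard Gaussians in the space of $p$ and in $\mathbb R^{3\times3}$. The expected supremum of this process is at most

$$10s\left(3\Big(\sum_{j\le r}(\|\Delta_j\|+4s)^2\Big)^{1/2}+\Big(3\sum_{j\le r}\|\Delta_j\|^2\Big)^{1/2}\right)=O(s^2\sqrt r).$$

Substituting in Equation 18 gives the remaining half of Equation 1.

**Theorem 2** *There is an absolute constant $C_2$ such that, for every input, a consensus $\hat g$ of $r$ inputs drawn uniformly with replacement satisfies $\mathbb ED(\hat g)\le(1+C_2/\sqrt r)D_{opt}$. Consequently, the least $r$ with $\rho(r)\le1+\epsilon$ is $(1/\epsilon)^{\Theta(1)}$ as $\epsilon\to0$.*

### 3.8. Pairs Suffice in the Plane

Let the inputs now be vectors $f_a\in\mathbb C^\ell$, with rotations acting as phases. Zero inputs only shrink the consensus, which one averaging with $0$ achieves. So assume that all $f_a\ne0$.

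The set $\mathcal C=\mathcal C_2$ contains the segment between any two members $u,u'$ with $\langle u,u'\rangle\ge0$. The cone $\hat{\mathcal C}=\{su:s\ge0,\ u\in\mathcal C\}$ is closed under complex scalars, and under sums of pairs with nonnegative product. For positive numbers $b_a$, put

$$h_1(u)=\frac1n\sum_a|\langle u,f_a\rangle|,\qquad h_2(u)=\Big(\sum_ab_a|\langle u,f_a\rangle|^2\Big)^{1/2}.$$

We have $D(u)=\sum_a\|f_a\|^2+n\|u\|^2-2nh_1(u)$. So $u$ is a consensus exactly when it maximizes $h_1(u)/\|u\|$ and its norm equals that maximum.

**Claim 4** *Let $h$ be $h_1$ or $h_2$, and let $\varphi(u)=h(u)/\|u\|$. The supremum $\varphi^*$ of $\varphi$ on $\mathcal C\setminus\{0\}$ is attained. For $h=h_1$ it is attained at a point of norm $\varphi^*$.*

PROOF. For $\epsilon>0$, let $u$ maximize $\varphi(u)\big(\|u\|e^{-\|u\|/\varphi^*}\big)^\epsilon$ on $\mathcal C$, where the value at $0$ is $0$. Then $\varphi(u)\to\varphi^*$ as $\epsilon\to0$.

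Rotate the inputs so that $\langle f_a,u\rangle\ge0$. Put $w_a=1/n$ for $h_1$, and $w_a=b_a\langle f_a,u\rangle/h(u)$ for $h_2$. Let $v=\sum w_af_a$ and $W=\sum w_a$. Then $h\ge\operatorname{Re}\langle v,\cdot\rangle$, with equality at $u$. So $u$ remains a maximizer when $h$ is replaced by this linear function.

The logarithmic derivative of the new objective is nonpositive in each direction $f_a-u$, and hence in the direction $v-Wu$. That is,

$$\frac{\|v\|^2-\varphi(u)^2}{h(u)}+\epsilon\left(\frac1{\|u\|}-\frac1{\varphi^*}\right)\big(\varphi(u)-W\|u\|\big)\le0 .$$

The first term is nonnegative, so $\|u\|$ lies between $\varphi^*$ and $\varphi(u)/W$. For $h_1$ we have $W=1$, and for $h_2$ we have $W\le(\sum b_a)^{1/2}$. Any limit point of $u$ as $\epsilon\to0$ is therefore as claimed. ∎

*Suppose first that no two nonzero members of $\mathcal C$ are orthogonal.* We use an argument of Perron–Frobenius type; compare the complex cones of [12].

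Let $p$ minimize $D$ on $\mathcal C$. By Claim 4, $p\ne0$. Rotate the inputs so that $\langle f_a,p\rangle>0$. Then $p$ also minimizes $\sum_a\|f_a-u\|^2$ over $u\in\mathcal C$. Averaging the derivatives in the feasible directions $f_a-p$ gives $p=\frac1n\sum f_a$.

Put $b_a=1/(n\langle f_a,p\rangle)$ and $Mu=\sum_ab_a\langle u,f_a\rangle f_a$. The operator $M$ is Hermitian, $Mp=p$, and $h_2(u)^2=\langle Mu,u\rangle$. For $t\ge0$, each map $u\mapsto u+t\langle u,f_a\rangle f_a$ preserves $\hat{\mathcal C}$. By the Lie product formula, $e^{tM}$ preserves the closure of $\hat{\mathcal C}$.

Some input has a nonzero component in the top eigenspace of $M$. Applying $e^{tM}$ to it and letting $t\to\infty$, we see that $\varphi^*$ for $h_2$ is the square root of the top eigenvalue. By Claim 4, $\mathcal C$ contains a top eigenvector. That vector is not orthogonal to $p$, so the top eigenvalue is $1$. By the Cauchy–Schwarz inequality,

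$$h_1(u)\le h_2(u)\Big(\frac1n\sum_a\langle f_a,p\rangle\Big)^{1/2}\le\|u\|\,\|p\| ,$$

with equality at $u=p$. Hence $p$ is a consensus.

*Suppose next that two nonzero members are orthogonal.* Then $\hat{\mathcal C}$ contains their complex span. Let $V$ be a subspace of greatest dimension in $\hat{\mathcal C}$, so $\dim V\ge2$. We show that $V$ contains every input.

Otherwise, write an input as $v_0+f'$, where $v_0\in V$ and $0\ne f'\perp V$. Put $S=\{v\in V:v+f'\in\hat{\mathcal C}\}$. It suffices to prove $0\in S$, for then $V+\mathbb Cf'\subseteq\hat{\mathcal C}$, contrary to the choice of $V$. We may assume $v_0\ne0$.

If $v\in S$, $v'\in V$ and $\langle v,v'\rangle\ge0$, then $v+v'\in S$. Given $y\in V$ with $\|y\|=\|v_0\|$, choose $x\in V$ of the same norm with $x\perp v_0$ and $\langle x,y\rangle\ge0$. The rule just stated shows in turn that

$$v_0,\quad v_0+x,\quad2x,\quad2x+2y,\quad4y$$

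lie in $S$. So $S$ contains a sphere centered at $0$.

Every vector of norm $s/\sqrt2$ in $V$ is the midpoint of two orthogonal vectors of norm $s$. Moreover, $S$ contains the midpoint of $v,v'\in S$ whenever $\langle v,v'\rangle+\|f'\|^2\ge0$. Hence $S$ contains arbitrarily small spheres centered at $0$. On a sphere of radius at most $\|f'\|$ we may take the midpoint of $v$ and $-v$, so $0\in S$.

Thus $\hat{\mathcal C}$ contains the span of the input, and with it every consensus. Claim 4 for $h_1$ now gives a consensus in $\mathcal C$.

**Theorem 3** *For any finite collection of fragments in the plane, under planar rotations and translations, $\mathcal C_2$ contains an optimal consensus.*

## 4. Discussions

The bounds in Equation 1 carry over to the $k$-consensus problem of [2], in which each input is charged to the nearest of $k$ fragments, now all taken from $\mathcal C_r$. For the upper bound, apply Theorem 2 within each optimal cluster. For the lower bound, add the inputs $tf_1,\dots,t^{k-1}f_1$ for a large $t$. Then $\mathcal C_r$ still consists of positive multiples of members of $\mathcal K^*$, for which Equation 17 holds by the same proof. Any solution of ratio below $2$ must spend $k-1$ of its fragments on the added inputs.

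The constant $C_1$ from our proof is very large, and we have not determined the true exponent of $\rho(r)-1$. The length of our fragments grows with $r$. We do not know whether some finite $r$ gives ratio $1$ for each fixed length.

One can also allow stronger steps. For example, a procedure might superimpose only *some* of the inputs on an available fragment, and average them while leaving that fragment out. This can break Equation 9, so Theorem 1 does not cover it. Whether such steps always reach a consensus in 3D is left open.
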